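\documentclass[3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\Der}{\mathcal{D}(R)}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\hgt}{ht}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Trading trees for levels: A covering theorem and lower bounds for Kolmogorov superpositions with multivariate outer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study sums of $T$ functions (trees), each depending on $L$ continuous features (levels) of an input in $[0,1]^D$. This is the architecture of the spline network ExSpliNet. We show that fixed features can represent all continuous functions exactly, with bounded outer functions, only if $\lceil T/2\rceil L\geq D-2$. Thus two trees need almost as many levels as one, and for even $T$ the optimal number of levels is $2D/T+O(1)$. For trainable additive features and nonnegative outer weights, we show that the least number of levels giving uniform approximation of all nonnegative continuous functions is $2D/T+O(\log T)$, for every $T\geq2$. Both lower bounds come from a new covering theorem for the torus, which we prove by means of commutative algebra.
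\end{abstract}

\maketitle

\section{Introduction}
The size of a tensor-product spline is exponential in its number of variables. A natural remedy is to replace one spline in many variables by an ensemble of splines, each acting on a few nonlinear features of the input. We ask how few features per member such an ensemble can use while remaining universal.

\subsection{The number of terms in Kolmogorov superpositions}
Consider functions on $[0,1]^D$ of the form
\begin{equation}\label{eq:model}
x\mapsto\sum_{t=1}^T\Phi_t\bigl(y_t(x)\bigr),\qquad y_t:[0,1]^D\to\R^L\ \text{continuous}.
\end{equation}
The components of the $y_t$ are the \emph{features} and the $\Phi_t$ are the \emph{outer functions}. A feature is \emph{additive} if it is a sum $\sum_d\Psi_d(x_d)$ of continuous univariate functions.

For $L=1$, the Kolmogorov superposition theorem (KST) \cite{Kolmogorov} provides $T=2D+1$ fixed additive features with which every continuous function can be written as \eqref{eq:model}, using continuous outer functions. Sternfeld \cite{Sternfeld85} proved that for $D\geq2$ this number cannot be lowered, even with arbitrary continuous features; see also \cite{Levin}.

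\subsection{Multivariate outer functions}
The model ExSpliNet of Fakhoury, Fakhoury, and Speleers \cite{FFS} takes additive splines as features and $L$-variate tensor-product splines as outer functions. Each summand is read as a probabilistic tree with $L$ levels. If the outer weights are to be read as probabilities of rules, they must be nonnegative. Universality is proved in \cite{FFS} for $(T,L)=(2D+1,1)$, with weights of both signs, and for $(T,L)=(1,D)$. The range $1<L<D$ is left there for future work.

Grouping the terms of the KST shows that $TL\geq2D+1$ suffices. This uses only outer functions that are sums of univariate ones, so general outer functions might be expected to do much better. The best lower bound we know of for $L\geq2$ is essentially $TL\geq D$, which holds because the features must jointly be injective. It leaves open whether two trees with about $D/2$ levels are enough.

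The gap cannot be closed by looking at the dimension of the feature spaces alone. Sternfeld \cite{Sternfeld93} obtained exact representations with $D+1$ features taking values in one-dimensional compact spaces. After grouping, two terms therefore suffice if $\R^L$ is replaced by a suitable space of dimension $\lceil(D+1)/2\rceil$.

\subsection{Coverings by thin sets}
The obstruction turns out to be a covering problem. Can an $n$-dimensional torus be the union of two closed sets, each of which maps with small fibers to a Euclidean space of dimension well below $n$? Classical dimension theory excludes this only below about $n/2$. The closest result we know is due to Berger, Dvo\v{r}\'ak, and Norin \cite{BDN}, who proved that large three-dimensional grids with diagonals cannot be split into two parts of bounded treewidth.

\subsection{Contributions of the paper}
Our first result is a covering theorem (Theorem~\ref{thm:cover}). Suppose the $n$-torus is covered by $m\geq2$ closed sets, and that the $s$-th set has a continuous map to $\R^{a_s}$, $a_s<n$, which separates all its pairs of points at some fixed small distance. Then
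$$\sum_{s=1}^m(a_s+2)\geq2n+2.$$
This is optimal up to an additive term $m$, and it answers the above question in the negative.

Next, we extend Sternfeld's lower bound to multivariate outer functions, up to an additive constant and the parity of $T$. If fixed continuous features represent every continuous function in the form \eqref{eq:model} with bounded outer functions, then
$$\lceil T/2\rceil\,L\geq D-2$$
(Corollary~\ref{cor:exact}). Hence a second tree saves at most two levels. For even $T$, the least possible $L$ lies between $(2D-4)/T$ and $\lceil(2D+1)/T\rceil$, so grouping Kolmogorov's terms is essentially optimal.

Finally, we consider ExSpliNet with nonnegative outer weights, where the features may depend on the target and on the accuracy. For every $T\geq2$, odd or even, the least $L$ that gives uniform approximation of all nonnegative continuous functions satisfies
$$\frac{2D-8}{T}\leq L\leq2\Bigl\lfloor\frac DT\Bigr\rfloor+\lceil\log_2T\rceil+1$$
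(Corollary~\ref{cor:positive}). Below the lower bound, one fixed target with values in $[0,1]$ has error at least $1/4$, however many knots are used.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} collects the definitions and the algebraic facts we need. The covering theorem is proved in Section~\ref{sec:cover}. It is applied to exact representation in Section~\ref{sec:exact} and to nonnegative approximation in Section~\ref{sec:positive}. Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}
In this section we specify the network class and recall some commutative algebra.

\subsection{Nonnegative ExSpliNet functions}
Fix inner and outer spline degrees, both at least one, and use B-splines on uniform partitions of $[0,1]$ as in \cite{FFS}.

\begin{definition}
The class $\mathcal{E}_+(D,T,L)$ consists of the functions \eqref{eq:model} with the following properties. Each feature is a sum $\sum_d\Psi_d(x_d)$ of splines, where the B-spline weights of $\Psi_d$ lie in an interval $[0,\nu_d]$ and $\sum_d\nu_d\leq1$. Each $\Phi_t$ is a tensor-product spline on $[0,1]^L$ with nonnegative weights. The numbers of knots are arbitrary. The class is \emph{universal} if its uniform closure contains all nonnegative continuous functions on $[0,1]^D$.
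\end{definition}

\begin{proposition}\label{pro:splines}
The uniform closure of $\mathcal{E}_+(D,T,L)$ contains every function \eqref{eq:model} with additive features and continuous $\Phi_t:\R^L\to[0,\infty)$.
\end{proposition}
\begin{proof}
After an affine change of each feature, absorbed in $\Phi_t$, all univariate summands take values in $[0,1/D]$. Replace these summands and the $\Phi_t$ by their Schoenberg splines, as in the universality proof of \cite{FFS}. The weights of a Schoenberg spline are values of the approximated function, so all constraints hold. These splines converge uniformly under refinement \cite{deBoor}, and by uniform continuity so do their compositions.
\end{proof}

\subsection{Modules over the group ring of a lattice}
Let $\F$ be the field with two elements, $\Gamma:=\Z^n$, and $R:=\F[\Gamma]$. This Laurent polynomial ring is a regular Noetherian domain, and $\dim R/\pp=n-\hgt\pp$ for every prime ideal $\pp$. Modules need not be finitely generated. We write $I(\pp)$ for the injective hull of $R/\pp$. We write $\codim M$ for the least height of a prime in the support of $M$, with $\codim0=\infty$.

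Complexes are graded cohomologically, so singular chains lie in nonpositive degrees, and $\Der$ is the derived category. The symbol $\otimes$ means $\otimes_\F$ with the diagonal action of $\Gamma$. It is exact, and its unit is the trivial module $\F$. Group hypercohomology is $H^j(\Gamma;Q)=\Hom_{\Der}(\F,Q[j])$. We use four known facts; see \cite{BH} for background on the first three.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} A complex with bounded cohomology is isomorphic in $\Der$ to a bounded complex of free modules. Indeed, $R$ has finite global dimension, and projective terms become free after adding contractible complexes of large free modules.
\item\label{F2} $\Ext^q_R(M,R)=0$ for $q<\codim M$. Indeed, the $q$-th term of the minimal injective resolution of $R$ is $\bigoplus_{\hgt\pp=q}I(\pp)$.
\item\label{F3} A complex $Q$ whose cohomology is bounded below has a minimal injective resolution, also bounded below. Its terms are direct sums of modules $I(\pp)$, and $I(\pp)$ occurs in degree $i$ only if $\Hom_{\Der}((R/\pp)[-i],Q)\neq0$.
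\item\label{F4} Let $Z_i\supseteq Z_{i+1}$, $i\in\Z$, be sets of primes, each closed under passing to larger primes. Every $C\in\Der$ lies in a distinguished triangle $P\to C\to Q\to P[1]$ such that, for all $i$, the module $H^i(P)$ is supported in $Z_i$ and $\Hom_{\Der}((R/\pp)[-i],Q)=0$ for $\pp\in Z_i$. See \cite[\S1.2 and Theorem~3.11]{AJS}.
\end{enumerate}

Truncations as in \ref{F4} go back to the perverse coherent sheaves of Deligne, Bezrukavnikov, and Kashiwara \cite{AB,Kashiwara}. We will count one cohomological degree as two units of codimension, a normalization familiar from generic vanishing theory \cite{Schnell}.

\section{A covering theorem for the torus}\label{sec:cover}
Let $n\geq1$ and give $\TT^n:=\R^n/\Gamma$ its flat metric.

\begin{definition}
Let $a\geq0$ be an integer. A closed set $U\subseteq\TT^n$ is \emph{$a$-thin} if there are $r\in(0,1/2)$ and a continuous map $y:U\to\R^a$ such that $y(x)\neq y(x')$ whenever $x,x'\in U$ are at distance $r$.
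\end{definition}

\begin{theorem}\label{thm:cover}
Let $\TT^n=U_1\cup\dots\cup U_m$ with $m\geq2$, where $U_s$ is $a_s$-thin and $a_s<n$ for each $s$. Then
$$\sum_{s=1}^m(a_s+2)\geq2n+2.$$
\end{theorem}

The proof follows the pattern of the Lusternik--Schnirelmann cup-length argument. There one uses that the inclusion of each set factors through a point. Here we lift each set to $\R^n$ and show that the augmentation of its chain complex factors through a complex of a special form. Tensor products of such complexes have no group cohomology in low degrees.

\subsection{The chain complex of a thin set}
Let $U$ be $a$-thin and extend $y$ continuously to $\TT^n$. By compactness, there are an open neighborhood of $U$ and numbers $0<r_0<r_1<1/2$ such that $y$ separates all pairs in this neighborhood whose distance lies in $(r_0,r_1)$. Let $\Omega\subseteq\R^n$ be the preimage of the neighborhood, and regard $y$ as a periodic function on $\Omega$.

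The singular chain complex $C(\Omega)$ over $\F$ is a complex of $R$-modules. Its cohomology is bounded because $\Omega$ is open in $\R^n$. Let $\varepsilon:C(\Omega)\to\F$ be the augmentation.

The next proposition is the only place where thinness is used. Its first step is a local form of van Kampen's obstruction, and its last step is the localization argument of Smith theory.

\begin{proposition}\label{pro:vanish}
Let $P$ be a bounded complex of free $R$-modules such that
\begin{equation}\label{eq:connective}
\codim H^i(P)>a+2i\quad\text{for all }i\in\Z.
\end{equation}
For every $R$-linear chain map $g:P\to C(\Omega)$, the map $e:=\varepsilon g:P\to\F$ is null-homotopic.
\end{proposition}
\begin{proof}
For a cochain complex $K$ over $\F$ with an involution $\tau$, let $K[\omega]$ be the complex of polynomials in a variable $\omega$ of degree one, with differential $\delta+\omega(1+\tau)$. This is the standard complex computing $\Z/2$-equivariant cohomology as a module over $H^*(\Z/2;\F)=\F[\omega]$.

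Let $\Gamma$ act diagonally on $\Omega\times\Omega$, and let $\tau$ exchange the factors. For an invariant subset, or a pair of such subsets, we denote by $\mathcal{H}^*$ the $\Z/2$-equivariant cohomology of the quotient by $\Gamma$. It is computed as above from the $\Gamma$-invariant singular cochains.

\smallskip\noindent\emph{Step 1: a class supported near the diagonal.}
Cover $\Omega\times\Omega$ by the invariant open sets
$$A:=\{|x-x'|<r_1\},\qquad B:=\{|x-x'|>r_0\}.$$
The map $(x,x')\mapsto y(x)-y(x')$ is $\Gamma$-invariant, is odd under $\tau$, and sends the pair $(A,A\cap B)$ to $(\R^a,\R^a\setminus\{0\})$. The equivariant Thom class of the latter pair has image $\omega^a$ in absolute cohomology. Pulling it back and using excision, we obtain
$$\theta\in\mathcal{H}^a(\Omega\times\Omega,B)$$
whose image $\theta'\in\mathcal{H}^a(\Omega\times\Omega)$ equals $\omega^a$ on $A$.

On $B$, the direction of $x-x'$ is an odd $\Gamma$-invariant map to $S^{n-1}$, so $\omega^n$ vanishes on $B$. The product of a class vanishing on $A$ and a class vanishing on $B$ is zero. Hence
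\begin{equation}\label{eq:theta}
\omega^n\theta'=\omega^{n+a}\quad\text{in }\mathcal{H}^{n+a}(\Omega\times\Omega).
\end{equation}

\smallskip\noindent\emph{Step 2: the class vanishes on $P\otimes P$.}
Let $\chi:P\otimes P\to C(\Omega\times\Omega)$ be $g\otimes g$ followed by the Eilenberg--Zilber shuffle map. It commutes with $\Gamma$ and with $\tau$. Moreover, $\chi(p\otimes p')$ is supported in the product of the supports of $g(p)$ and $g(p')$.

Let $K:=\Hom_R(P\otimes P,\F)$ be the complex of $\Gamma$-invariant bilinear forms on $P$. Let $K_0\subseteq K$ be the $\tau$-stable subcomplex of forms $b$ such that, for all $p,p'$, we have $b(p,\gamma p')=0$ for all but finitely many $\gamma\in\Gamma$. Singular chains have compact support, so $\chi(p\otimes\gamma p')$ is a chain in $B$ for all but finitely many $\gamma$. Thus $\chi^*\theta'$ is represented by a cocycle of $K_0[\omega]$.

Let $\bar P$ be $P$ with the action twisted by $\gamma\mapsto\gamma^{-1}$. Sending $b$ to the form $(p,p')\mapsto\sum_\gamma b(p,\gamma p')\gamma$ is an isomorphism
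$$K_0\cong\Hom_R(P\otimes_R\bar P,R).$$
In $\Der$, the bounded free complex $P\otimes_R\bar P$ is a finite iterated extension of the complexes
$$M[-(i+j-l)],\qquad M:=\Tor^R_l\bigl(H^i(P),H^j(\bar P)\bigr),\quad l\geq0.$$
The twist is an automorphism of $R$, so $\bar P$ also satisfies \eqref{eq:connective}. Therefore
$$\codim M>\max(a+2i,a+2j)\geq a+i+j.$$
For $q\leq a$, fact \ref{F2} gives
$$\Hom_{\Der}\bigl(M[-(i+j-l)],R[q]\bigr)=\Ext_R^{q+i+j-l}(M,R)=0.$$
So $H^q(K_0)=0$ for $q\leq a$. As $K_0$ is bounded, filtering by powers of $\omega$ yields $H^a(K_0[\omega])=0$, whence $\chi^*\theta'=0$. The pullback of $1$ under $\chi$ is $e\otimes e$. By \eqref{eq:theta},
\begin{equation}\label{eq:nilpotent}
\omega^j(e\otimes e)=0\quad\text{in }H^j(K[\omega]),\qquad j\geq n+a.
\end{equation}

\smallskip\noindent\emph{Step 3: from $e\otimes e$ to $e$.}
Set $P_\Gamma:=P\otimes_R\F$ and $K_1:=\Hom_\F(P_\Gamma\otimes P_\Gamma,\F)\subseteq K$. The quotient $K/K_1$ is dual to the kernel of the surjection
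$$(P\otimes P)\otimes_R\F\to P_\Gamma\otimes P_\Gamma.$$
This kernel has the $\F$-basis $\beta\otimes\gamma\beta'-\beta\otimes\beta'$, where $\beta,\beta'$ run through a homogeneous $R$-basis of $P$ and $\gamma$ is not the identity. The involution acts on this basis by $(\beta,\beta',\gamma)\mapsto(\beta',\beta,\gamma^{-1})$. There are no fixed elements because $\Gamma$ is torsion-free. Hence the kernel and the image of $1+\tau$ agree on every term of the bounded complex $K/K_1$. It follows that $(K/K_1)[\omega]$ has no cohomology in large degrees, so $H^j(K_1[\omega])\to H^j(K[\omega])$ is injective for large $j$.

Suppose that $e$ is not null-homotopic. Since $\Hom_R(P,\F)$ is the $\F$-dual of $P_\Gamma$, there is a cycle $p\in P_\Gamma$ of degree zero with $e(p)=1$. On elements of degree $j$ in $K_1[\omega]$, consider the functional that evaluates the coefficient of $\omega^j$ at $p\otimes p$. It vanishes on coboundaries, because $p\otimes p$ is a $\tau$-invariant cycle. It takes the value $1$ on $\omega^j(e\otimes e)$. For large $j$ this contradicts \eqref{eq:nilpotent}.
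\end{proof}

\begin{proposition}\label{pro:factor}
In $\Der$, the augmentation $\varepsilon:C(\Omega)\to\F$ factors through a complex $Q$, bounded below, such that each $Q^i$ is a direct sum of modules $I(\pp)$ with $\hgt\pp\leq a+2i$.
\end{proposition}
\begin{proof}
Apply \ref{F4} to $C(\Omega)$ with $Z_i:=\{\pp:\hgt\pp>a+2i\}$. We get a triangle $P\to C(\Omega)\to Q\to P[1]$ in which $P$ satisfies \eqref{eq:connective}.

For $i<-a/2$ the zero ideal belongs to $Z_i$, so $H^i(Q)=0$. Thus the cohomology of $Q$, and then that of $P$, is bounded below. The cohomology of $P$ is also bounded above, because $Z_i$ is empty for large $i$. By \ref{F1} we may take $P$ to be a bounded free complex, and $P\to C(\Omega)$ is then represented by a chain map.

By Proposition~\ref{pro:vanish}, the composition $P\to C(\Omega)\to\F$ is zero, so $\varepsilon$ factors through $Q$. By \ref{F3}, the minimal injective resolution of $Q$ has the required form.
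\end{proof}

\subsection{Tensor products}
The second ingredient is a vanishing statement for the terms of such complexes.

\begin{proposition}\label{pro:depth}
For every prime $\pp$ and every $R$-module $M$,
$$H^j\bigl(\Gamma;I(\pp)\otimes M\bigr)=0,\qquad j<n-\hgt\pp.$$
\end{proposition}
\begin{proof}
Put $d:=n-\hgt\pp$. Some $d$ of the standard generators of $\Gamma$ are algebraically independent in $R/\pp$. Let $\Gamma'\cong\Z^d$ be the group they generate. The nonzero elements of $\F[\Gamma']$ lie outside $\pp$, so they act invertibly on $I(\pp)$. Thus $I(\pp)$ is flat over $\F[\Gamma']$, and so is a filtered colimit of free modules.

The tensor product of a free $\F[\Gamma']$-module with $M$, with the diagonal action, is again free. Hence $N:=I(\pp)\otimes M$ is flat over $\F[\Gamma']$. Poincar\'e duality for $\Z^d$ gives
$$H^j(\Gamma';N)\cong\Tor^{\F[\Gamma']}_{d-j}(\F,N)=0,\qquad j<d.$$
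The claim follows from the Lyndon--Hochschild--Serre spectral sequence of $\Gamma'\subseteq\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Assume that $\sum_s(a_s+2)\leq2n+1$. For each $U_s$, let $\Omega_s$ be as above, and let $C(\Omega_s)\to Q_s\to\F$ be the factorization from Proposition~\ref{pro:factor}. For a nonempty set $S\subseteq\{1,\ldots,m\}$, put $Q_S:=\bigotimes_{s\in S}Q_s$. We first show that
\begin{equation}\label{eq:QS}
H^{|S|-1}(\Gamma;Q_S)=0.
\end{equation}

The complex $Q_S$ is bounded below. Its terms are direct sums of modules $\bigotimes_{s\in S}I(\pp_s)$, each placed in a degree at least $\sum_{s\in S}(h_s-a_s)/2$, where $h_s:=\hgt\pp_s$. The cohomology of $\Gamma$ commutes with direct sums. We apply Proposition~\ref{pro:depth} to a factor of least height. In the hypercohomology spectral sequence, such a module then contributes only in total degrees at least
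$$\Delta:=\sum_{s\in S}\frac{h_s-a_s}{2}+n-\min_{s\in S}h_s.$$
If $S=\{s\}$, then $\Delta\geq(n-a_s)/2>0$ because $h_s\leq n$. If $|S|\geq2$, then $\frac12\sum_{s\in S}h_s\geq\min_{s\in S}h_s$, and our assumption gives
$$\Delta\geq n-\frac12\sum_{s\in S}a_s\geq|S|-\frac12.$$
This proves \eqref{eq:QS}.

Now form distinguished triangles
$$Q_s\longrightarrow\F\xrightarrow{\ u_s\ }J_s\longrightarrow Q_s[1],$$
and let $u:=u_1\otimes\dots\otimes u_m:\F\to J_1\otimes\dots\otimes J_m$. The map $u$ is the composition of the maps
$$\mathrm{id}\otimes u_s:J_1\otimes\dots\otimes J_{s-1}\to J_1\otimes\dots\otimes J_s,\qquad s=1,\ldots,m.$$
The fiber of the $s$-th map is $J_1\otimes\dots\otimes J_{s-1}\otimes Q_s$. This is an iterated extension of the complexes $Q_S[|S|-1]$ with $\max S=s$, so by \eqref{eq:QS} its $H^0(\Gamma;\cdot)$ is zero. Each of the $m$ maps is therefore injective on $H^0(\Gamma;\cdot)$. Since $H^0(\Gamma;\F)\neq0$, we have $u\neq0$.

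On the other hand, identify $\F$ with $C:=C(\R^n)$ by the augmentation. The composition $C(\Omega_s)\to\F\to J_s$ is zero, so $u_s$ factors through $C\to C/C(\Omega_s)$. Hence $u$ factors through
$$C\longrightarrow C^{\otimes m}\longrightarrow\bigotimes_{s=1}^mC/C(\Omega_s),$$
where the first arrow is the iterated Alexander--Whitney diagonal. This composition vanishes on the subcomplex $\sum_sC(\Omega_s)$. Because the open sets $\Omega_s$ cover $\R^n$, the inclusion of this subcomplex in $C$ is a quasi-isomorphism. Thus $u=0$, a contradiction.
\end{proof}

\begin{remark}
The bound is optimal up to an additive term $m$. Take the barycentric subdivision of a fine triangulation of $\TT^n$, and divide its $n+1$ vertex types into groups of sizes $j_s+1$, $s=1,\ldots,m$. Let $U_s$ be the set where the barycentric coordinates of the $s$-th group add up to at least $1/m$. These sets cover $\TT^n$. Each $U_s$ projects with small fibers onto a complex of dimension $j_s$, which embeds in $\R^{2j_s+1}$. With $a_s=2j_s+1$ we get $\sum_s(a_s+2)=2n+2+m$.
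\end{remark}

\section{Exact representation with fixed features}\label{sec:exact}
In this section the features are arbitrary continuous functions. It is classical that long paths running alternately in the fibers of two maps obstruct representation by two terms. It is also classical that such paths are detected by repeatedly removing the points that are alone in a fiber; see \cite{Sternfeld89,Skopenkov}. The covering theorem allows us to prove that the paths exist.

\begin{proposition}\label{pro:core}
Let $y_s:\TT^n\to\R^{a_s}$, $s=1,2$, be continuous, with $a_1,a_2<n$ and $a_1+a_2\leq2n-3$. There is a nonempty closed set $Y\subseteq\TT^n$ such that, for every $x\in Y$ and each $s$, some $x'\in Y$ at distance $1/4$ from $x$ satisfies $y_s(x')=y_s(x)$.
\end{proposition}
\begin{proof}
Call two points \emph{$s$-linked} if they are at distance $1/4$ and have the same image under $y_s$. This is a closed symmetric relation. Say that a closed set \emph{splits} if it is a union of closed sets $U_1,U_2$ such that $U_s$ contains no $s$-linked pair. By Theorem~\ref{thm:cover}, $\TT^n$ does not split.

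If a set splits, then by compactness so do its small closed neighborhoods and all their closed subsets. Hence the intersection of a chain of closed sets that do not split does not split either. By Zorn's lemma, there is a minimal closed set $Y$ that does not split. Clearly $Y\neq\emptyset$.

Fix $s$ and let $Y'$ be the closed set of points of $Y$ that are $s$-linked to some point of $Y$. Suppose $Y'\neq Y$. Then $Y'$ splits, so it is covered by open sets $V_1,V_2$ such that $\overline{V_i}$ contains no $i$-linked pair. No point of $W:=Y\setminus(V_1\cup V_2)$ is $s$-linked to a point of $Y$. Therefore the closed sets $(Y\cap\overline{V_s})\cup W$ and $Y\cap\overline{V_{3-s}}$ split $Y$. This contradiction shows that $Y'=Y$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $y_s:[0,1]^D\to\R^{a_s}$, $s=1,2$, be continuous, with $a_1,a_2\leq D-2$ and $a_1+a_2\leq2D-5$. There is a continuous function on $[0,1]^D$ that is not of the form $\Phi_1\circ y_1+\Phi_2\circ y_2$ with bounded functions $\Phi_1,\Phi_2$.
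\end{theorem}
\begin{proof}
Suppose that every continuous $f$ has this form. The pairs of bounded functions $(\Phi_1,\Phi_2)$ for which the sum is continuous form a Banach space. By the open mapping theorem, there is a constant $c$ such that we can always achieve $\|\Phi_2\|_\infty\leq c\|f\|_\infty$.

The torus $\TT^{D-1}$ embeds in $[0,1]^D$. Let $Y$ be the set given by Proposition~\ref{pro:core} with $n=D-1$. Form the bipartite multigraph with vertex set $y_1(Y)\sqcup y_2(Y)$ and one edge between $y_1(x)$ and $y_2(x)$ for each $x\in Y$. Every vertex has degree at least two, so the graph contains a cycle or an infinite simple path. We thus find distinct points $x^1,\ldots,x^{2N}$, $N\geq1$, with
$$y_1(x^{2i-1})=y_1(x^{2i})\quad(1\leq i\leq N),\qquad y_2(x^{2i})=y_2(x^{2i+1})\quad(1\leq i<N),$$
and such that either $y_2(x^{2N})=y_2(x^1)$ or $N>c$.

Choose a continuous $f$ with $\|f\|_\infty=1$ and $f(x^i)=(-1)^i$. Then
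$$2N=\sum_{i=1}^{2N}(-1)^if(x^i)=\Phi_2\bigl(y_2(x^{2N})\bigr)-\Phi_2\bigl(y_2(x^1)\bigr).$$
The right-hand side is zero in the first case and at most $2c$ in the second. Both are impossible.
\end{proof}

Let $L_{\rm ex}(D,T)$ be the least $L$ for which fixed continuous maps $y_1,\ldots,y_T$ represent every continuous function in the form \eqref{eq:model} with bounded outer functions.

\begin{corollary}\label{cor:exact}
For all $D,T\geq1$,
$$\frac{D-2}{\lceil T/2\rceil}\leq L_{\rm ex}(D,T)\leq\Bigl\lceil\frac{2D+1}{T}\Bigr\rceil.$$
The same bounds hold if the features must be additive and the outer functions continuous.
\end{corollary}
\begin{proof}
For the upper bound, distribute the $2D+1$ terms of the KST over the $T$ trees. For the lower bound, divide the trees into two groups of at most $\lceil T/2\rceil$ members. The sum over each group is a bounded function of at most $\lceil T/2\rceil L$ features. Theorem~\ref{thm:two} therefore excludes $\lceil T/2\rceil L\leq D-3$. Continuous outer functions are covered, since they are bounded on the compact ranges of the features.
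\end{proof}

\begin{remark}
For a given $L$, the least number of trees lies between $2\lceil(D-2)/L\rceil-1$ and $\lceil(2D+1)/L\rceil$. These numbers coincide whenever the remainder of $D-2$ modulo $L$ lies in $[1,(L-5)/2]$. In particular, exactly three trees are needed for $(2D+1)/3\leq L\leq D-3$. Additivity plays no role in the lower bound. It therefore also applies to data on an $m$-dimensional manifold, with $m$ in place of $D$.
\end{remark}

\section{Approximation with nonnegative outer weights}\label{sec:positive}
We now let the features be trained together with the outer functions, and we ask only for uniform approximation.

\subsection{Lower bound}
Nonnegative trees cannot cancel each other's errors. A tree that contributes substantially to a localized target must therefore be able to locate the input. This leads to a covering by thin sets.

\begin{theorem}\label{thm:lower}
For every $D\geq5$ there is a continuous $f:[0,1]^D\to[0,1]$ with the following property. Let $L\leq D-3$ and $TL\leq2D-9$. Then every function $E$ of the form \eqref{eq:model}, with additive features and continuous nonnegative outer functions, satisfies $\|f-E\|_\infty\geq1/4$.
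\end{theorem}
\begin{proof}
Put $n:=D-2$ and embed $\TT^n$ in $[0,1]^{D-1}$. Choose continuous functions $\rho_1,\ldots,\rho_J:\TT^n\to[0,1]$ with $\max_j\rho_j\equiv1$, whose supports have diameter less than $1/4$ in the flat metric. By the Tietze theorem, there is a continuous $f:[0,1]^D\to[0,1]$ with
$$f(x,j/J)=\rho_j(x),\qquad x\in\TT^n,\quad j=1,\ldots,J.$$
Suppose that $\|f-E\|_\infty<1/4$.

We have $L<n$ and $TL\leq2n-5$. Divide the trees into three groups, some possibly empty. The first takes as many trees as possible subject to having fewer than $n$ features. The second takes one further tree, if any is left, and the third takes the rest. If the third group is nonempty, the first two have at least $n$ features together. Hence the numbers $a_1,a_2,a_3$ of features in the groups are all less than $n$, and
\begin{equation}\label{eq:three}
\sum_{s=1}^3(a_s+2)\leq2n+1.
\end{equation}

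Let $E_s$ be the sum of the trees in the $s$-th group, and let $z_s(x)\in\R^{a_s}$ collect their features at the point $(x,0)$. By additivity, the features at $(x,j/J)$ differ from $z_s(x)$ by a vector independent of $x$. So, for each $j$, the value $E_s(x,j/J)$ depends only on $z_s(x)$. Define the closed sets
$$U_s:=\bigcup_{j=1}^J\bigl\{x\in\TT^n:\rho_j(x)=1,\ E_s(x,j/J)\geq1/4\bigr\}.$$
They cover $\TT^n$, because $\rho_j(x)=1$ implies $E(x,j/J)>3/4$.

Let $x\in U_s$, with corresponding index $j$, and let $x'\in\TT^n$ satisfy $z_s(x')=z_s(x)$. By nonnegativity,
$$\rho_j(x')>E(x',j/J)-\tfrac14\geq E_s(x',j/J)-\tfrac14=E_s(x,j/J)-\tfrac14\geq0.$$
So $x$ and $x'$ both lie in the support of $\rho_j$, and their distance is less than $1/4$. Thus $U_s$ is $a_s$-thin, and \eqref{eq:three} contradicts Theorem~\ref{thm:cover}.
\end{proof}

\begin{remark}
Additivity served only to store the functions $\rho_j$ in a single output. For a model with $J$ outputs sharing the same features, the argument applies to the target $(\rho_1,\ldots,\rho_J)$ with arbitrary continuous features, such as those computed by a deep network.
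\end{remark}

\subsection{Upper bound}
Grouping the terms of the KST does not give nonnegative outer functions. We instead combine Kolmogorov's staggered gaps with a gate that sends each input to the trees able to locate it.

\begin{theorem}\label{thm:upper}
If $T\geq2$ and $L\geq2\lfloor D/T\rfloor+\lceil\log_2T\rceil+1$, then $\mathcal{E}_+(D,T,L)$ is universal.
\end{theorem}
\begin{proof}
Fix a continuous $f\geq0$ and $\epsilon>0$. Choose $h=1/J$, $J$ an integer, such that $|f(x)-f(x')|<\epsilon/2$ whenever $\|x-x'\|_\infty\leq2h$. Put $k:=\lfloor D/T\rfloor$ and $b:=\lceil\log_2T\rceil$, and fix $\delta>0$ with $c:=D/T+b\delta<k+1$.

In each interval $(ih,(i+1)h)$, $0\leq i<J$, choose $T$ disjoint closed intervals of positive length, and call the $t$-th one a \emph{$t$-gap}. Let $g_1,\ldots,g_T:[0,1]\to[0,1]$ be continuous functions with pairwise disjoint supports such that $g_t=1$ on all $t$-gaps. Set
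$$N_t(x):=\sum_{d=1}^Dg_t(x_d),\qquad X_t:=\{x\in[0,1]^D:N_t(x)\leq c\}.$$
Then $\sum_tN_t\leq D$, and a point of $X_t$ has at most $k$ coordinates in $t$-gaps.

We first approximate $f$ on $X_t$. Let $e_0,\ldots,e_J$ be the standard basis of $\R^{J+1}$. Let $\lambda_t:[0,1]\to\R^{J+1}$ be the continuous curve that is affine on each $t$-gap and equals $e_i$ on the component of the complement of the $t$-gaps that contains $ih$. Put
$$\Lambda_t(x):=\bigl(\lambda_t(x_1),\ldots,\lambda_t(x_D)\bigr).$$
If $\Lambda_t(x)=\Lambda_t(x')$, then $\|x-x'\|_\infty\leq2h$. The set $\Lambda_t(X_t)$ lies in finitely many affine subspaces of dimension at most $k$. The differences of its points therefore lie in finitely many linear subspaces of dimension at most $2k+1$. A generic linear map $A_t:\R^{D(J+1)}\to\R^{2k+1}$ is injective on each of these.

The map $z_t:=A_t\Lambda_t$ consists of $2k+1$ additive features, and $f$ varies by at most $\epsilon/2$ on each fiber of $z_t|_{X_t}$. By compactness, $z_t(X_t)$ has a finite open cover such that $f$ varies by less than $\epsilon$ on the preimage in $X_t$ of each member. Combining values of $f$ by a subordinate partition of unity, we obtain a continuous $G_t:\R^{2k+1}\to[0,\infty)$ with
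\begin{equation}\label{eq:local}
|G_t(z_t(x))-f(x)|\leq\epsilon,\qquad x\in X_t.
\end{equation}

Next we construct the gate. Take a full binary tree of depth $b$ with leaves $1,\ldots,T$. For a node $v$, let $\bar N_v$ be the average of the $N_t$ over the leaves below $v$. Let $\sigma:\R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,-\delta]$ and to $0$ on $[\delta,\infty)$. Starting from the root, move from a node $v$ with children $v',v''$ to $v'$ with probability $\sigma(\bar N_{v'}(x)-\bar N_{v''}(x))$, and to $v''$ otherwise. Let $\pi_t(x)$ be the probability of ending at the leaf $t$. Then $\sum_t\pi_t=1$, and $\pi_t$ is a continuous nonnegative function of at most $b$ additive features.

The value $\bar N_v$ lies between $\bar N_{v'}$ and $\bar N_{v''}$. Hence a move of positive probability increases $\bar N$ by at most $\delta$. At the root we have $\bar N\leq D/T$, so $\pi_t(x)>0$ implies $x\in X_t$. By \eqref{eq:local},
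$$\Bigl\|f-\sum_{t=1}^T\pi_t\cdot(G_t\circ z_t)\Bigr\|_\infty\leq\epsilon.$$
Each summand is a continuous nonnegative function of at most $2k+1+b\leq L$ additive features. Proposition~\ref{pro:splines} completes the proof.
\end{proof}

Let $L_+(D,T)$ be the least $L$ for which $\mathcal{E}_+(D,T,L)$ is universal.

\begin{corollary}\label{cor:positive}
For all $D\geq1$ and $T\geq2$,
$$\frac{2D-8}{T}\leq L_+(D,T)\leq2\Bigl\lfloor\frac DT\Bigr\rfloor+\lceil\log_2T\rceil+1.$$
\end{corollary}
\begin{proof}
If $T\geq2$ and $TL\leq2D-9$, then $D\geq5$ and $L\leq D-3$, so Theorem~\ref{thm:lower} applies. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We proved a covering theorem for the torus and used it to quantify the exchange between trees and levels in Kolmogorov-like networks. A single tree can work with $D$ features. For a fixed number $T\geq2$ of trees and large $D$, about $2D$ features are necessary and sufficient in total. We established this for exact representation with fixed features when $T$ is even, and for trainable ExSpliNet with nonnegative outer weights for every $T\geq2$. A tree of spline degree at least one has at least $2^L$ outer weights. In the nonnegative setting, the size of the trees is therefore exponential in $D/T$.

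Three questions are not settled here. For exact representation with odd $T\geq3$, our bounds leave the leading term between $2D/(T+1)$ and $2D/T$. Our lower bounds do not cover approximation in which the features are trainable and the outer weights may also change sign. Finally, we have not determined the lower-order terms. In particular, we do not know whether two trees with $D-1$ or $D-2$ levels can suffice for exact representation, nor whether the logarithm in Theorem~\ref{thm:upper} is needed.

\end{document}
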